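# Complex Tensor Factorization via One Rotation and One Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

The ComplEx model of knowledge graphs rests on a theorem of Trouillon et al. (2017): every real square matrix is the real part of a unitarily diagonalizable matrix. They deduce that any $m$ real matrices of order $n$ admit a joint complex factorization of dimension $nm$. The existing proofs of both facts go through the spectral theorem for normal matrices. We prove each in a few lines, without citing any diagonalization result. For the first, we maximize one function on the unitary group and rotate two columns, with no induction and no appeal to the fundamental theorem of algebra. For the second, one repeated elimination step suffices, and only the four arithmetic operations are used. Both devices are classical. The same point of view lowers the dimension from $nm$ to $n(\lfloor m/2\rfloor+1)$.

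**Keywords:** complex embeddings, tensor factorization, knowledge graph, Hermitian matrices, full expressiveness

## 1. Introduction

A knowledge graph on $n$ entities can be described by one real $n\times n$ score matrix for each of its $m$ relations. These matrices are usually not symmetric, yet one would like each entity to have a single embedding, whether it is the subject or the object of a fact. The ComplEx model achieves this by writing the score matrix of relation $r$ as
$$X_r=\mathrm{Re}(EW_rE^*),$$
where the rows of $E\in\mathbb C^{n\times K}$ embed the entities and $W_r\in\mathbb C^{K\times K}$ is diagonal.

Trouillon et al. (2017) proved that this form loses no generality. Their main result, as announced in their abstract, is that a single matrix can always be written this way with $E$ unitary (their Theorem 2 and Corollary 1). Its multi-relational version says that $K=nm$ is always enough (their Theorem 4). They check that $X+iX^\top$ is normal and leave the construction of $E$ to the spectral theorem for normal matrices, which therefore carries nearly all of the work.

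In this note we obtain the factors directly. Table 1 compares what the proofs require.

| Statement | Earlier proof, with the spectral theorem proved through Schur's form | This note |
|---|---|---|
| One matrix, $E$ unitary | Normality of $X+iX^\top$; fundamental theorem of algebra; unitary triangularization by induction; normal triangular matrices are diagonal | A maximum on a compact set; one plane rotation |
| $m$ matrices, $K=nm$ | All of the above; concatenation | Rank-one elimination; concatenation |

*Table 1: Ingredients of the existence proofs.*

The claim of simplicity has a limit. The bare assertion that $X$ is the real part of a matrix commuting with its adjoint already has a two-line proof, and we do not shorten it. Our proof of the unitary factorization is simpler when each argument is counted together with the results it depends on. A reader who takes the spectral theorem for free will find the earlier one at least as short. For the tensor factorization, the spectral theorem and all analysis disappear.

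Section 2 treats a single relation, together with the rank and sign-rank bounds. Section 3 treats several relations, and Section 4 restates the tensor proof as a finite algorithm. Section 5 gives the origin of each ingredient.

## 2. Relations as the Real Parts of Scaled Hermitian Matrices

We first encode a real matrix as a Hermitian one, then prove the main theorem, and finally bound the rank of the decomposition.

### 2.1 Encoding Relations

We write $A^*$ for the conjugate transpose of $A$. Real and imaginary parts are taken entrywise.

**Definition 1.** A complex square matrix $A$ is *Hermitian* if $A^*=A$, *unitary* if $A^*A=AA^*=I$, and *normal* if $A^*A=AA^*$.

To a real square matrix $X$ we associate
$$H=\frac{X+X^\top}{2}+i\,\frac{X^\top-X}{2}.\tag{1}$$
Its real part is symmetric and its imaginary part is antisymmetric, so $H$ is Hermitian. Moreover,
$$\mathrm{Re}\big((1+i)H\big)=\mathrm{Re}(H)-\mathrm{Im}(H)=X.\tag{2}$$

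### 2.2 Decomposition by Maximization

**Theorem 1** (Trouillon et al., 2017). *For every $X\in\mathbb R^{n\times n}$ there are a unitary $E\in\mathbb C^{n\times n}$ and a diagonal $W\in\mathbb C^{n\times n}$ with $X=\mathrm{Re}(EWE^*)$.*

**Proof.** Let $H$ be given by (1). The unitary matrices form a closed bounded set, so one of them, $E=[u_1\ \cdots\ u_n]$, maximizes the continuous real function
$$f(E)=\sum_{k=1}^n k\,u_k^*Hu_k .$$
For $j\ne k$ and $z\in\mathbb C$, replace the columns $u_j$ and $u_k$ by
$$\frac{u_j+zu_k}{\sqrt{1+|z|^2}}\qquad\text{and}\qquad\frac{u_k-\bar zu_j}{\sqrt{1+|z|^2}}.$$
The matrix stays unitary, and $f$ changes by $2(j-k)\,\mathrm{Re}(z\,u_j^*Hu_k)+O(|z|^2)$. No $z$ makes this change positive, so $u_j^*Hu_k=0$. Hence $W=(1+i)E^*HE$ is diagonal, and $\mathrm{Re}(EWE^*)=X$ by (2). ∎

For checking, the exact change in $f$, with $b_{jk}=u_j^*Hu_k$, is
$$(j-k)\,\frac{2\,\mathrm{Re}(zb_{jk})+|z|^2(b_{kk}-b_{jj})}{1+|z|^2}.$$
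If $b_{jk}\neq0$, it is positive at $z=t(j-k)\overline{b_{jk}}$ for small $t>0$.

The matrix $Z=EWE^*$ is normal, since $ZZ^*=EWW^*E^*=EW^*WE^*=Z^*Z$. Theorem 1 therefore contains both Theorem 2 and Corollary 1 of Trouillon et al. (2017).

### 2.3 Rank and Sign-Rank Bounds

Their Corollaries 2 and 3 follow from the same construction.

**Corollary 1.** *Let $X\in\mathbb R^{n\times n}$ have rank $k$, and let $K=\min(n,2k)$. Then $X=\mathrm{Re}(EWE^*)$, where $E\in\mathbb C^{n\times K}$ has orthonormal columns and $W\in\mathbb C^{K\times K}$ is diagonal.*

**Proof.** The matrix $H$ is a linear combination of $X$ and $X^\top$, so its rank is at most $K$. Thus the diagonal matrix $(1+i)E^*HE$ in the proof of Theorem 1 has at least $n-K$ zeros on its diagonal. Delete $n-K$ of these rows and columns, and the corresponding columns of $E$. ∎

**Definition 2.** The *sign-rank* of $Y\in\{-1,1\}^{n\times n}$ is the least rank of a real matrix $X$ with $\mathrm{sign}(X)=Y$ entrywise, where $\mathrm{sign}(0)=1$.

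**Corollary 2.** *If $Y$ has sign-rank $k$, then $Y=\mathrm{sign}(\mathrm{Re}(EWE^*))$ with $E$ and $W$ as in Corollary 1.*

**Proof.** Apply Corollary 1 to a matrix attaining the minimum in Definition 2. ∎

## 3. Extension to Several Relations

We now ask for one matrix $E$ that serves $m$ relations. Throughout this section, $H_r$ is the Hermitian matrix associated with $X_r$ by (1).

### 3.1 Existence of the Tensor Factorization by Elimination

The multi-relational theorem does not ask for orthogonal columns, so its proof needs no eigenvectors. The following argument is independent of Theorem 1.

**Theorem 2** (Trouillon et al., 2017). *For all $X_1,\dots,X_m\in\mathbb R^{n\times n}$ there are $E\in\mathbb C^{n\times nm}$ and diagonal $W_1,\dots,W_m\in\mathbb C^{nm\times nm}$ with $X_r=\mathrm{Re}(EW_rE^*)$ for every $r$.*

**Proof.** Let $H=(h_{jk})$ be a nonzero Hermitian matrix, and let $\delta_1,\dots,\delta_n$ be the standard basis. Some vector $x$ has $d=x^*Hx\neq0$. Indeed, if some $h_{jj}\ne0$, take $x=\delta_j$. Otherwise pick $h_{jk}\ne0$ and take $x=\delta_j+\overline{h_{jk}}\,\delta_k$, which gives $d=2|h_{jk}|^2$. Put
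$$u=Hx,\qquad H'=H-\frac{uu^*}{d}.$$
Then $H'$ is Hermitian. It annihilates $\ker H$, because $u^*=x^*H$. It also annihilates $x\notin\ker H$, because $u^*x=d$. The kernel thus grows at each step, and at most $n$ steps lead to the zero matrix.

Consequently each $H_r$ is a real linear combination of $n$ matrices $uu^*$, some possibly zero. Let $E$ have all these $nm$ vectors $u$ as columns. Let the diagonal of $W_r$ hold the coefficients of $H_r$, multiplied by $1+i$, and zeros at the columns coming from other relations. Then $EW_rE^*=(1+i)H_r$, and (2) concludes. ∎

This proof also shows that rational scores have factors with entries in $\mathbb Q(i)$. The spectral construction does not give this: the eigenvalues of $X+iX^\top$ already involve $\sqrt5$ for $X=\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]$.

### 3.2 A Smaller Dimension

The rest of this section is not needed for the two theorems above. It records what else the Hermitian encoding yields, beginning with the fact that two relations can share a block of columns.

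**Theorem 3.** *Theorem 2 holds with $nm$ replaced by $n(\lfloor m/2\rfloor+1)$. Conversely, any dimension $K$ that suffices for all $X_1,\dots,X_m$ satisfies $K\ge \dfrac{mn^2}{2(n+m)}$.*

**Proof.** The maximization in the proof of Theorem 1 writes any Hermitian matrix as $UDU^*$, with $U$ unitary and $D$ real diagonal. Write $H_1=U_1D_1U_1^*$ in this way. Split $H_2,\dots,H_m$ into $\lfloor m/2\rfloor$ pairs, adding a zero matrix if $m$ is even.

Consider a pair $(A,B)$, with $A=UDU^*$. Choose a real $c$ such that $D+cI$ has positive diagonal, and let $P=U(D+cI)^{1/2}$. Write the Hermitian matrix $P^{-1}B(P^{-1})^*$ as $VD'V^*$, with $V$ unitary and $D'$ real diagonal. Then $F=PV$ satisfies
$$A=FF^*-c\,U_1U_1^*,\qquad B=FD'F^*.$$
Let $E$ consist of $U_1$ followed by one block $F$ for each pair. Every $H_r$ then equals $E\Lambda_rE^*$ with $\Lambda_r$ real diagonal, and $W_r=(1+i)\Lambda_r$ works by (2).

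For the converse, $(E,W_1,\dots,W_m)\mapsto(\mathrm{Re}(EW_rE^*))_r$ is a polynomial map from $\mathbb R^{2K(n+m)}$ to $\mathbb R^{mn^2}$. A smooth map into a space of larger dimension has an image of measure zero, so surjectivity requires $2K(n+m)\ge mn^2$. ∎

The ratio of the two bounds is at most $(1+2/m)(1+m/n)$. It is close to 1 when there are many relations and many more entities.

### 3.3 Orthonormality Discussion

Trouillon et al. (2017, Section 3.2) ask whether a single unitary $E\in\mathbb C^{n\times n}$ can serve every family of real matrices, and they expect not. A dimension count confirms this for every $n\ge2$.

The symmetric part of $\mathrm{Re}(w\,uu^*)$ is $\mathrm{Re}(w)\,\mathrm{Re}(uu^*)$. So every symmetric matrix of the form $\mathrm{Re}(EWE^*)$, including $I=EE^*$, lies in the real span of the $n$ matrices $\mathrm{Re}(u_ku_k^*)$. Symmetric matrices form a space of dimension $n(n+1)/2\ge n+1$. We can therefore choose symmetric $X_1,\dots,X_n$ such that $I,X_1,\dots,X_n$ are linearly independent, and no unitary $E$ serves this family.

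## 4. Algorithm

The proof of Theorem 2 is an exact procedure that takes $O(n^3)$ arithmetic operations per relation.

> **Algorithm 1: Factorization of one score matrix $X$**
>
> 1. Form $H$ by (1). Start with $E$ and $W$ empty.
> 2. While $H\neq0$:
>    - Set $x\leftarrow\delta_j$ if some $h_{jj}\neq0$. Otherwise set $x\leftarrow\delta_j+\overline{h_{jk}}\,\delta_k$ for some $h_{jk}\ne0$.
>    - Set $u\leftarrow Hx$, then $d\leftarrow x^*u$, then $H\leftarrow H-uu^*/d$.
>    - Append the column $u$ to $E$, and the entry $(1+i)/d$ to the diagonal of $W$.
> 3. Return $E$ and $W$.

On the non-normal $2\times2$ example of Trouillon et al. (2017), two passes through the loop give
$$X=\begin{bmatrix}-1&-1\\1&1\end{bmatrix},\quad H=\begin{bmatrix}-1&i\\-i&1\end{bmatrix},\quad E=\begin{bmatrix}-1&0\\-i&2\end{bmatrix},\quad W=(1+i)\begin{bmatrix}-1&0\\0&\tfrac12\end{bmatrix}.$$

## 5. Related Work

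We begin with the linear algebra that we borrow, and then turn to earlier proofs of the factorization.

### 5.1 Hermitian Matrices

Storing the symmetric and antisymmetric parts of a real matrix in one Hermitian matrix is an established device in the analysis of asymmetric data (Escoufier and Grorud, 1980; Chino and Shiraiwa, 1993). It is also implicit in Trouillon et al. (2017), since $(1+i)H$ is exactly their matrix $X+iX^\top$.

The maximization in Theorem 1 is a known way to prove the Hermitian case of the spectral theorem. Hunt (1956) used such an extremal argument for compact Lie groups, and Brockett (1988) studied the gradient flow of the real analogue of $f$. Course notes by Garland et al. (2017) use that function to diagonalize real symmetric matrices. Wilf (1981) combined compactness with Jacobi's plane rotations, using a different objective.

The step in Theorem 2 is Lagrange's completion of the square, written as Wedderburn's rank-one reduction (see Chu et al., 1995). The pairing in Theorem 3 adapts the method of Atkinson and Stephens (1979) for ordinary tensor rank, which Sumi et al. (2008) carried over to the reals. Within a pair, we use the standard simultaneous reduction of two Hermitian forms, one of them definite.

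### 5.2 Expressiveness of Complex Embeddings

The matrix theorem first appeared in Trouillon et al. (2016), and the tensor theorem in Trouillon et al. (2017). Wang et al. (2018) derive universality in dimension $nm$ from the matrix theorem by concatenation. De Felice (2022, Section 2.6) reproves the matrix theorem through $X+iX^\top$ and the spectral theorem. That work also states a joint unitary diagonalization for arbitrary real tensors, which by Section 3.3 cannot hold with an $n\times n$ unitary factor. We know of no earlier proof of Theorem 2 that avoids the spectral theorem, and of no earlier statement of Theorem 3 for ComplEx.

## 6. Discussion and Future Work

These results concern exact representation. They say nothing about generalization from partial observations, and we make no claim about the numerical stability of Algorithm 1.

Two questions remain. The first is the least dimension that suffices for all tensors of a given size, which Theorem 3 only brackets. All our relation weights lie on the line $(1+i)\mathbb R$, and general complex weights might narrow the gap. The second is whether the freedom in the imaginary part of $EWE^*$ allows a unitary $E$ to be found with finitely many arithmetic operations and square roots. That would remove compactness from Theorem 1 as well.

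## 7. Conclusion

Once a real matrix is written as $\mathrm{Re}((1+i)H)$ with $H$ Hermitian, its unitary factorization follows from one maximum and one rotation. The joint factorization of several matrices follows from elimination alone, so the full expressiveness of ComplEx needs no eigenvalues and holds over the rationals.
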